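# Tight MIP formulations of optimal size for time-varying up/down bounds and start-up types

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a machine over $n$ periods with bounds on the lengths of its on- and off-intervals and with $P$ start-up types, defined by thresholds on the preceding down-time. Queyranne and Wolsey gave a tight formulation of linear size for monotone bounds without types, and one of quadratic size for the joint problem. We give tight formulations of the joint problem with $O(nP)$ inequalities if all bounds and thresholds are monotone, with $O(nP\,\mathfrak a(n))$ inequalities if either the down-time bounds or the thresholds are monotone, and with $O(nP\log n)$ inequalities for arbitrary data. Here $\mathfrak a$ is the inverse Ackermann function. For fixed $P$ (with $P\ge2$ in the last case) all three sizes are optimal in the worst case among all linear extended formulations. In particular, the worst-case size for arbitrary up/down bounds without types is $\Theta(n\,\mathfrak a(n))$. When $P=1$ or the down-time bounds are monotone, we also describe the convex hull in the original variables.

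**Keywords** Unit commitment · Up/down times · Start-up types · Convex hulls · Extension complexity

**Mathematics Subject Classification** 90C11 · 90C57

## 1 Introduction

Models for unit commitment and production planning contain, for each machine, rules on how long it may stay on or off and on how the cost of a start-up depends on the time spent idle. These rules are repeated for many machines, so one wants a formulation that is small and also *tight*, meaning that its linear relaxation projects onto the convex hull of the feasible schedules. In this paper we determine how small such a formulation can be when the rules vary over time.

We begin with what is known. For constant minimum up- and down-times, Lee et al. [10] found the convex hull in the state variables, and Malkin [11] and Rajan and Takriti [14] found it in the state and start-up variables. The work closest to ours is that of Queyranne and Wolsey [13], which contains three relevant results.

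- For lower and upper bounds on the interval lengths, without start-up types, they give a tight formulation with $O(n)$ inequalities [13, Theorem 2]. It requires that $t+\epsilon_t$ be nondecreasing in $t$ for each of the four bounds $\epsilon$.
- For start-up types with constant thresholds, and no bounds on the on-intervals, they describe the convex hull by $O(n^2)$ inequalities [13, Theorem 4].
- For both features together they give a path formulation of size $O(n^2)$ [13, Theorem 1].

Kalinowski et al. [8] treat a cyclic horizon. Silbernagl [16] and Knueven et al. [9] model start-up costs by flows or matchings between switch-offs and start-ups. Yu et al. [22] report that minimum down-times are waived during selected hours in an actual electricity market, which violates monotonicity. Their tight formulation for such generators has a variable for each possible on- or off-interval. A recent overview is [4]. We know of no earlier tight formulation of subquadratic worst-case size for arbitrary time-varying bounds or for the joint problem, and of no superlinear lower bound for either.

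In Sect. 2 we define the problem and state the main theorem. For a fixed number $P$ of types it gives the following worst-case sizes of a smallest tight formulation.

| Data | Size in [13] | Optimal size |
|---|---|---|
| $P=1$, monotone bounds | $O(n)$ | $\Theta(n)$ |
| $P=1$, arbitrary bounds | $O(n^2)$ | $\Theta(n\,\mathfrak a(n))$ |
| $P\ge2$, monotone bounds and thresholds | $O(n^2)$ | $\Theta(n)$ |
| $P\geq 2$, monotone down-time bounds | $O(n^2)$ | $\Theta(n\,\mathfrak a(n))$ |
| $P\ge2$, arbitrary data | $O(n^2)$ by the same method | $\Theta(n\log n)$ |

Section 3 contains the formulations, including a description in the original variables that covers the settings of both Theorems 2 and 4 of [13]. Section 4 contains the lower bounds, and Sect. 5 some extensions.

The formulations combine the path model and the cumulative counts of [13] with known methods for range queries, due to Yao [21], Alon and Schieber [1] and Sarnak and Tarjan [15]. The lower bounds need a further idea. Inverse Ackermann lower bounds are known for monotone circuits and semigroup computations (Tarjan [17], Chazelle and Rosenberg [3]), and our interval families follow the recursive pattern of those papers. For the logarithmic bound we use bit reversal, as do Wilber [19] and Pătraşcu and Demaine [12]. However, lower bounds in those models do not apply to general linear programs. The known $\Omega(n\log n)$ bounds for the permutahedron [6] and for bipartite stable set polytopes [2] count faces or rectangles. We argue instead by induction on the *number of inequalities plus the dimension* of a formulation (Proposition 2).

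**Notation** We write $[a,b]$ for the set of integers $t$ with $a\le t\le b$, and $x(S)=\sum_{v\in S}x_v$. The *size* of a formulation is its number of inequalities. Define
$$A_1(j)=2^j,\qquad A_k(0)=1,\qquad A_k(j)=A_{k-1}(A_k(j-1))\quad(k\ge2,\ j\ge1),$$
and $\mathfrak a(n)=\min\{k\ge1:A_k(3)\ge n\}$. By induction, each $A_k$ is strictly increasing, its values are powers of two, $A_k(j)\ge2^j$, and $A_k(2)=4$. Hence $A_{k+1}(3)=A_k(4)\ge2A_k(3)$, and so $\mathfrak a(2n)\le\mathfrak a(n)+1$.

## 2 Problem definition and main result

### 2.1 Bounds, types and variables

*Bounds.* An on-interval that begins in period $i\in[0,n]$ must have length between $\alpha_i$ and $\beta_i$, and an off-interval length between $\gamma_i$ and $\delta_i$. Here $1\le\alpha_i\le\beta_i\le\infty$ and $1\le\gamma_i\le\delta_i\le\infty$. A lower bound equal to $1$ or an upper bound equal to $\infty$ is said to be absent.

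As in [13], the state $y_0\in\{0,1\}$ is given, and the last switch before the horizon is placed in period $0$ with its residual bounds. The last interval need not meet its lower bound. The next switch after period $i$ therefore lies in the window
$$U_i=[\min\{i+\alpha_i,n+1\},\ \min\{i+\beta_i,n+1\}]$$
after a start-up, and in
$$D_i=[\min\{i+\gamma_i,n+1\},\ \min\{i+\delta_i,n+1\}]$$
after a switch-off.

A *schedule* is a sequence $0=t_0<t_1<\dots<t_k=n+1$. Its intervals $[t_{j-1},t_j-1]$ are alternately on and off, starting in state $y_0$. We require $t_j\in U_{t_{j-1}}$ for an on-interval and $t_j\in D_{t_{j-1}}$ for an off-interval.

*Types.* Each period $t\in[1,n]$ has thresholds $0=\theta_t^0\le\theta_t^1\le\dots\le\theta_t^P=\infty$. A start-up in $t$ that follows a switch-off in $i$ has type $p$ if $\theta_t^{p-1}<t-i\le\theta_t^p$. Equal thresholds give unused types. We put $\theta_{n+1}^p=0$ for $p<P$ and $\theta_{n+1}^P=\infty$, and define
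$$D_i^p=\{t\in D_i:\ t-\theta_t^p\le i<t-\theta_t^{p-1}\}.\tag{1}$$
If an initial off-interval really began in period $-\tau$, the correct types are obtained by replacing $\theta_t^p$ with $t-1$ whenever $t\le\theta_t^p<t+\tau$.

*Monotonicity.* The up-time bounds are *monotone* if both endpoints of $U_i$ are nondecreasing in $i$, and the down-time bounds are monotone if the same holds for $D_i$. Both follow from condition (32) of [13]. The consistency conditions (22)–(23) of the joint model in [13], imposed for $t\le n+1$, also make the down-time bounds monotone.

The thresholds are *monotone* if $t-\theta_t^p$ is nondecreasing in $t$ for each $p$. This is automatic when $P=1$, and it is preserved by the adjustment for $\tau$. Constant bounds and thresholds are monotone.

*Variables.* For $t\in[1,n]$, let $y_t=1$ if the machine is on in $t$, and let $z_t^p=1$ if a start-up of type $p$ occurs in $t$. Otherwise these variables are zero. Let $Z$ be the set of vectors $(y,z)$ of all schedules. We use the abbreviations
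$$z_t=\sum_pz_t^p,\qquad w_t=z_t+y_{t-1}-y_t\qquad t\in[1,n],$$
so that $w_t$ indicates a switch-off. At the ends of the horizon we put
$$z_0=y_0,\quad w_0=1-y_0,\quad w_{n+1}=y_n,\quad z_{n+1}=z_{n+1}^P=1-y_n,\quad z_{n+1}^p=0\ \ (p<P).$$
Telescoping gives the identities
$$\sum_{i=0}^nz_i=\sum_{t=1}^{n+1}w_t,\qquad\sum_{i=0}^nw_i=\sum_{t=1}^{n+1}z_t.\tag{2}$$

### 2.2 The main theorem

An *extended formulation* of a polyhedron is a system of linear equations and inequalities whose solution set projects onto it. Since $Z$ consists of binary vectors, an extended formulation of $\operatorname{conv}(Z)$ becomes a tight MIP formulation when $y$ and $z$ are declared binary. All other variables remain continuous.

**Theorem 1** *For all $n\ge2$ and $P\ge1$, $\operatorname{conv}(Z)$ has an extended formulation of size*

*(i) $O(nP)$, if all bounds and thresholds are monotone;*

*(ii) $O(nP\,\mathfrak a(n))$, if the down-time bounds are monotone or the thresholds are monotone;*

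*(iii) $O(nP\log n)$, for arbitrary data.*

*Conversely, for every sufficiently large $n$ there are instances for which every extended formulation of $\operatorname{conv}(Z)$ has size*

*(iv) $\Omega(n\,\mathfrak a(n))$, with $P=1$ and no bounds other than maximum up-times;*

*(v) $\Omega(n\,\mathfrak a(n))$, with $P=2$ and no bounds at all;*

*(vi) $\Omega(n\log n)$, with $P=2$ and no bounds other than minimum down-times.*

All implied constants are absolute. In (i)–(iii) the numbers of variables and equations obey the same bounds. In (iv)–(vi) the variables, equations and coefficients are unrestricted.

Unused types can always be added. So (ii) is optimal for every fixed $P$, and (iii) for every fixed $P\ge2$. Part (i) is optimal for fixed $P$ because, without bounds, $\operatorname{conv}(Z)$ has dimension at least $n$.

### 2.3 Reduction to two transportation cones

Let $G=(L,R;E)$ be a bipartite graph. For an edge $e=uv$, let $g_e\in\mathbb R^{L\cup R}$ be the incidence vector of $\{u,v\}$. Let $C(G)$ be the cone generated by these vectors. It consists of the supply and demand vectors for which the transportation problem on $G$ is feasible.

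We use two graphs, each with left side $[0,n]$. In $G^{\rm on}$ the right side is $[1,n+1]$, and $i$ is adjacent to $t$ if $t\in U_i$. In $G^{\rm off}$ the right side is $[1,n+1]\times[1,P]$, and $i$ is adjacent to $(t,p)$ if $t\in D_i^p$. The following restates the path formulation of [13].

**Proposition 1** *A real vector $(y,z)$ lies in $\operatorname{conv}(Z)$ if and only if*
$$\big((z_i),(w_t)\big)\in C(G^{\rm on})\quad\text{and}\quad\big((w_i),(z_t^p)\big)\in C(G^{\rm off}).\tag{3}$$

*Proof* For a schedule, the two vectors in (3) are the sums of the generators of its on-intervals and of its off-intervals. They depend affinely on $(y,z)$, so (3) is necessary.

Conversely, write the two vectors as nonnegative combinations of generators. Form an acyclic digraph with nodes $t$ and $t'$ for $t\in[0,n+1]$. It has an arc $(i,t')$ for each $t\in U_i$ and an arc $(i',t)$ for each $t\in D_i$. Use the coefficients of the generators as arc flows.

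For $t\in[1,n]$, the inflow and outflow both equal $z_t$ at node $t$, and both equal $w_t$ at node $t'$. One unit leaves $0$ or $0'$, according to $y_0$. The flow is therefore a convex combination of paths, and each path is a schedule. The same combination of schedules reproduces every $z_t^p$ and $w_t$. Hence it also reproduces $y_t=y_0+\sum_{j=1}^t(z_j-w_j)$. □

## 3 Tight formulations

### 3.1 The convex hull in the original variables

A family of intervals is *unnested* if it has no two nonempty members $[l,r]$ and $[l',r']$ with $l<l'$ and $r'<r$. The first part of the next lemma is the classical feasibility condition for preemptive scheduling, see Horn [7].

**Lemma 1** *Suppose that $R=[1,m]$ and that the neighbourhood of each $u\in L$ is a nonempty interval $I_u=[l_u,r_u]$. Then $C(G)$ is described by $x\ge0$, $x(L)=x(R)$ and*
$$\sum_{u:I_u\subseteq[a,b]}x_u\le x([a,b])\qquad1\le a\le b\le m.\tag{4}$$
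*If the family is unnested, then $C(G)$ is described by $x\ge0$ and*
$$\sum_{u:r_u\le t}x_u\le x([1,t])\le\sum_{u:l_u\le t}x_u\qquad t\in[1,m].\tag{5}$$

*Proof* Every generator satisfies all these constraints. By the supply–demand theorem [5], a vector $x\ge0$ with $x(L)=x(R)$ lies in $C(G)$ if $\sum_{u:I_u\subseteq S}x_u\le x(S)$ for all $S\subseteq R$. This inequality is the sum of (4) over the maximal intervals of $S$.

Now let the family be unnested and assume $x\geq 0$ and (5). Taking $t=m$ gives $x(L)=x(R)$. If $[a,b]$ contains no $I_u$, then (4) is trivial. Otherwise no $u$ has both $l_u<a$ and $r_u>b$, so
$$\sum_{u:I_u\subseteq[a,b]}x_u=\sum_{u:r_u\le b}x_u-\sum_{u:l_u<a}x_u\le x([1,b])-x([1,a-1]).\qquad□$$

A vertex $u$ with an empty neighbourhood just adds the equation $x_u=0$. Let $B_t^p=\{i:t\in D_i^p\}$ denote the neighbourhood of $(t,p)$ in $G^{\rm off}$.

**Theorem 2** *Let the down-time bounds be monotone, and let the up-time bounds and thresholds be arbitrary. Then $\operatorname{conv}(Z)$ is described by*
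$$w_t\ge0,\qquad z_t^p\ge0\qquad t\in[1,n+1],\ p\in[1,P];\tag{6}$$
$$\sum_{i:U_i\subseteq[a,b]}z_i\le\sum_{t=a}^bw_t\qquad1\le a\le b\le n+1;\tag{7}$$
$$\sum_{(t,p):\,\emptyset\ne B_t^p\subseteq[a,b]}z_t^p\le\sum_{i=a}^bw_i\qquad0\le a\le b\le n;\tag{8}$$
*and $z_t^p=0$ whenever $B_t^p=\emptyset$.*

*If $P=1$ and all four bounds are arbitrary, then $\operatorname{conv}(Z)$ is described by (6), (7) and*
$$\sum_{i:D_i\subseteq[a,b]}w_i\le\sum_{t=a}^bz_t\qquad1\le a\le b\le n+1.$$

*Proof* With monotone down-time bounds, $\{i:t\in D_i\}$ is an interval. By (1), so is $B_t^p$. Apply Lemma 1 to $G^{\rm on}$, and to $G^{\rm off}$ with its two sides exchanged. The balance equations hold by (2), and Proposition 1 gives the result. For $P=1$, apply Lemma 1 to $G^{\rm off}$ with the intervals $D_i$. □

### 3.2 Linear size for monotone data

We split each switch-off according to the type of the *next* start-up, using continuous variables $w_i^p$.

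**Theorem 3** *Suppose that $(U_i)_i$ and each of the $P$ families $(D_i^p)_i$ is an unnested family of intervals. This holds in particular if all bounds and thresholds are monotone. Then an extended formulation of $\operatorname{conv}(Z)$ is given by (6) and*
$$\sum_pw_i^p=w_i,\qquad w_i^p\ge0,\qquad w_i^p=0\ \text{ if }D_i^p=\emptyset;\tag{9}$$
$$\sum_{i:\max U_i\le t}z_i\le\sum_{j=1}^tw_j\le\sum_{i:\min U_i\le t}z_i;\tag{10}$$
$$\sum_{i:\max D_i^p\le t}w_i^p\le\sum_{j=1}^tz_j^p\le\sum_{i:\min D_i^p\le t}w_i^p,\tag{11}$$
*for $i\in[0,n]$, $t\in[1,n+1]$ and $p\in[1,P]$. Empty sets $D_i^p$ are omitted in (11).*

*Proof* Let $G^p$ be the subgraph of $G^{\rm off}$ induced by the left side and the right vertices of type $p$. The second condition in (3) holds if and only if $w_i$ can be split as in (9) so that $((w_i^p)_i,(z_t^p)_t)\in C(G^p)$ for every $p$. Now apply (5) to $G^{\rm on}$ and to each $G^p$.

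It remains to verify the hypothesis for monotone data. If the thresholds are monotone, then $\{t:t-\theta_t^p\le i\}$ is an initial segment of $[1,n+1]$ that grows with $i$. Likewise $\{t:i<t-\theta_t^{p-1}\}$ is a final segment that shrinks as $i$ grows. So each $D_i^p$ is an interval. If the bounds are monotone too, then both endpoints of the nonempty $D_i^p$, like those of $U_i$, are nondecreasing in $i$. □

This proves Theorem 1(i). For $P=1$ and monotone bounds, (10) and (11) amount to the count inequalities of [13].

*Remark 1* Theorem 3 also applies when $P=1$, the minimum up- and down-times are arbitrary, and the upper bounds are absent, since all windows then end in $n+1$. Thus lower bounds alone never require superlinear size.

*Example 1* Let $n=4$, $P=1$, $y_0=0$, $\beta_1=3$ and $\beta_2=1$, with all other bounds absent. Then $U_2=[3,3]$ is nested in $U_1=[2,4]$. The point $y=(\frac12,\frac12,\frac12,0)$, $z=(\frac12,\frac12,0,0)$ satisfies (6) and (9)–(11). It violates $z_2\le w_3$, which is (7) for $a=b=3$.

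### 3.3 Almost linear size for other data

A *union circuit* on a set $R$ is a list of subsets of $R$. It starts with the empty set and the singletons. Each later set, called a *gate*, is the union of two earlier sets.

**Lemma 2** *Suppose that a union circuit on $R$ has $s$ gates, and that the neighbourhood of each $u\in L$ is a union of $k_u$ sets of the circuit. Then $C(G)$ has an extended formulation of size $2s+\sum_uk_u$.*

*Proof* Draw arcs from each gate to its two inputs, and from each $u$ to its $k_u$ sets. Take nonnegative arc flows that are conserved at the gates and at the empty set. Let $x_u$ be the outflow of $u$, and let $x_v$ be the inflow of the initial singleton $\{v\}$. The digraph is acyclic, and it has a path from $u$ to $\{v\}$ exactly when $uv\in E$. By path decomposition, the vectors $x$ obtained are exactly those of $C(G)$. □

The next construction is that of [1,21]. We include it in the form that we need.

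**Lemma 3** *If $m\le A_k(j)$ is a power of two, there is a union circuit on $[1,m]$ with at most $2kjm$ gates in which every interval is a union of at most $2k$ sets.*

*Proof* We use induction on $k$ and then on $j$. If $j=0$, then $m=1$. Let $j\ge1$ and $b=A_k(j-1)$. We may assume $m>b$.

Cut $[1,m]$ into blocks of length $b$. The circuits for the blocks use at most $2k(j-1)m$ gates in total, and they handle all intervals that lie inside a block. Add all prefixes and suffixes of the blocks, using at most $2m$ gates. Every remaining interval consists of a suffix, some consecutive whole blocks, and a prefix.

If $k=1$, there are only two blocks and we are done. If $k\ge2$, then $m/b\le A_{k-1}(b)$, and we apply the induction hypothesis with the blocks as points. This adds at most $2(k-1)b\cdot m/b$ gates, and it expresses every run of blocks by at most $2(k-1)$ sets. The total number of gates is at most
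$$2k(j-1)m+2m+2(k-1)m=2kjm.\qquad□$$

*Proof of Theorem 1(ii)* Round $n+1$ up to a power of two, and apply Lemma 3 with $k=\mathfrak a(n+1)$ and $j=3$. This gives a circuit with $O(n\,\mathfrak a(n))$ gates in which every interval is a union of $O(\mathfrak a(n))$ sets. By Lemma 2, $C(G^{\rm on})$ always has a formulation of size $O(n\,\mathfrak a(n))$.

If the down-time bounds are monotone, the $(n+1)P$ sets $B_t^p$ are intervals. We use one such circuit on the left side of $G^{\rm off}$. If the thresholds are monotone, the $(n+1)P$ sets $D_i^p$ are intervals, as shown in the proof of Theorem 3. We then use one circuit for each type on the right side. In both cases $C(G^{\rm off})$ has a formulation of size $O(nP\,\mathfrak a(n))$, and Proposition 1 applies. □

*Proof of Theorem 1(iii)* Only $G^{\rm off}$ needs a new circuit, which we build by path copying [15]. Take a balanced binary tree whose leaves are $0,\dots,n$ in order. Let $t$ run from $1$ to $n+1$, and call $i$ *active* when $t\in D_i$. At each tree node maintain the set of active leaves below it.

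Each $i$ changes status at most twice. A change alters $O(\log n)$ sets, and each new set at an inner node is the union of the current sets of its two children. Recording all versions gives a union circuit with $O(n\log n)$ gates.

By (1), $B_t^p$ consists of the leaves in an interval that are active at time $t$. It is therefore a union of $O(\log n)$ recorded sets. Lemma 2 and Proposition 1 finish the proof. □

## 4 Lower bounds

In this section we prove parts (iv)–(vi) of Theorem 1.

### 4.1 Inequalities plus dimension

Call a linear form $h$ *valid* for $G$ if $h(g_e)\ge0$ for every edge $e$. We say that $h$ vanishes on $e$ if $h(g_e)=0$.

A *factorization* of $G$ consists of a finite set $K$, a vector $\rho_e\in\mathbb R_+^K$ for each edge $e$, and a vector $\lambda_h\in\mathbb R_+^K$ for each valid form $h$, such that
$$\lambda_h\cdot\rho_e=h(g_e)\qquad\text{for all }h\text{ and }e.$$
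Let $\Phi(G)$ be the minimum of
$$|K|+\operatorname{rank}\{\rho_e:e\in E\}$$
over all factorizations. The link with formulations is the usual argument of Yannakakis [20].

**Lemma 4** *Suppose that some face of a polytope has an affine image that lies in $C(G)$ and contains every generator $g_e$. Then every extended formulation of the polytope has size at least $\Phi(G)/2-1$.*

*Proof* Take a formulation with $s$ inequalities and add an equation that defines the face. For each edge $e$ choose a solution that maps to $g_e$. Let $\rho_e$ consist of the $s$ slacks of this solution and one further entry equal to $1$.

A valid form $h$ induces an affine function that is nonnegative on the solution set. By linear programming duality, it agrees there with a nonnegative combination of the slacks and the constant $1$. Let $\lambda_h$ be the vector of multipliers. This factorization shows that $\Phi(G)\le2(s+1)$. □

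We shall repeatedly use the following fact, which holds because there are finitely many edges.

**Observation 1** *If $\sigma$ is valid, and $h$ is a linear form that is nonnegative on every edge on which $\sigma$ vanishes, then $h+\mu\sigma$ is valid for all large $\mu$. For large $\mu$ it vanishes exactly on the edges on which both $h$ and $\sigma$ vanish.*

The next proposition is the main step. Roughly speaking, when two graphs are joined in a triangular pattern, each vertex involved costs either one more inequality or one more dimension.

**Proposition 2** *Let $L=L_0\cup L_1$ and $R=R_0\cup R_1$ be partitions such that $G$ has no edge between $L_1$ and $R_0$. For $k=0,1$, let $G_k$ be the subgraph induced by $L_k\cup R_k$. Let $R_1$ be linearly ordered, and let $M\subseteq L_0$. Suppose that each $u\in M$ has a neighbour in $R_1$, and that the last such neighbours $r(u)$, $u\in M$, are distinct. Then*
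$$\Phi(G)\ge\Phi(G_0)+\Phi(G_1)+|M|.$$

*Proof* Let $E_k$ be the edge set of $G_k$, and let $N=\{u\,r(u):u\in M\}$.

*Step 1: two valid forms.* The form $\sigma(x)=x(R_1)-x(L_1)$ is valid, and it vanishes exactly on $E_0\cup E_1$.

There is also a valid form $\sigma_N$ that vanishes exactly on $N$. To see this, identify the vertices of $R_1$ with the integers $1,\dots,|R_1|$ in their order. The form
$$\sum_{u\in M}r(u)\,x_u-\sum_{v\in R_1}v\,x_v$$
is nonnegative on the edges between $M$ and $R_1$, and among these it vanishes exactly on $N$. By Observation 1, we obtain $\sigma_N$ by adding a large multiple of the sum of all coordinates outside $M\cup R_1$.

*Step 2: splitting the coordinates.* Fix a factorization of $G$ that attains $\Phi(G)$. For each valid form $h$ of $G_k$, choose a form $\hat h=h+\mu\sigma$ that is valid for $G$. It agrees with $h$ on $E_k$ and vanishes on $E_{1-k}$.

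Let $K_k$ be the set of $\kappa\in K$ such that

- $\rho_e(\kappa)>0$ for some $e\in E_k$, and
- $\lambda_{\hat h}(\kappa)>0$ for some valid form $h$ of $G_k$.

Coordinates outside $K_k$ contribute nothing to $\lambda_{\hat h}\cdot\rho_e$ for these $h$ and $e$. So restriction to $K_k$ gives a factorization of $G_k$. Writing $d_k=\operatorname{rank}\{\rho_e|_{K_k}:e\in E_k\}$, we get
$$|K_k|+d_k\ge\Phi(G_k).\tag{12}$$
Since $\hat h$ vanishes on $E_{1-k}$ and all the vectors are nonnegative,
$$\rho_e|_{K_k}=0\qquad e\in E_{1-k}.\tag{13}$$
In particular $K_0$ and $K_1$ are disjoint. (This use of a zero block is standard, see for example [18].) Put $K_*=K\setminus(K_0\cup K_1)$.

Define $\Delta\ge0$ by
$$d_0+\Delta=\operatorname{rank}\{\rho_e|_{K_0}:e\in E_0\cup N\}.$$
Consider restriction to $K_0$ as a linear map on the span of all the $\rho_e$. Its image has dimension at least $d_0+\Delta$. By (13), its kernel has dimension at least $d_1$. Together with (12) this gives
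$$\Phi(G)\ge\Phi(G_0)+\Phi(G_1)+|K_*|+\Delta.$$
It remains to prove that $|K_*|+\Delta\ge|N|$.

*Step 3: a linear dependence.* Suppose that $|K_*|+\Delta<|N|$. Let $W$ be the space of vectors $c\in\mathbb R^N$ for which $\sum_{e\in N}c_e\rho_e|_{K_0}$ lies in the span of $\{\rho_e|_{K_0}:e\in E_0\}$. Then $\dim W=|N|-\Delta>|K_*|$.

For $c\in W$ choose further coefficients $c_e$, $e\in E_0$, depending linearly on $c$, so that
$$\xi=\sum_{e\in E_0\cup N}c_e\rho_e$$
vanishes on $K_0$. Since $\dim W>|K_*|$, there is a nonzero $c\in W$ for which $\xi$ also vanishes on $K_*$. Fix this $c$ and put $\bar x=\sum_{e\in E_0\cup N}c_eg_e$.

By (13), the edges of $E_0$ contribute nothing to $\xi$ on $K_1$. Hence every valid form $h$ of $G$ satisfies
$$h(\bar x)=\lambda_h\cdot\xi=\sum_{\kappa\in K_1}\ \sum_{e\in N}c_e\,\lambda_h(\kappa)\,\rho_e(\kappa).\tag{14}$$

*Step 4: the contradiction.* The right-hand side of (14) is zero in two cases.

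(a) Suppose that $h$ vanishes on $E_1$. Every $\kappa\in K_1$ has $\rho_e(\kappa)>0$ for some $e\in E_1$, so $\lambda_h$ vanishes on $K_1$.

(b) Suppose that $h$ vanishes on $N$. Then $\lambda_h(\kappa)\rho_e(\kappa)=0$ for all $\kappa$ and all $e\in N$.

Let $u\in M$. Case (a), applied to the coordinate form $x_u$, gives $\bar x_u=0$. For large $\mu$, both $\sigma_N$ and $x_u-x_{r(u)}+\mu\sigma_N$ are valid and vanish on $N$. Case (b) then gives $\bar x_{r(u)}=\bar x_u=0$.

The only edge of $E_0\cup N$ that meets $r(u)$ is $u\,r(u)$, so its coefficient equals $\bar x_{r(u)}=0$. This holds for every $u\in M$, contradicting the choice of a nonzero $c\in W$. □

Taking $M=\emptyset$ shows that $\Phi$ is superadditive over disjoint unions of graphs.

### 4.2 The inverse Ackermann bound

We view a family of intervals on an ordered set of points as a bipartite graph, with the intervals on the left and the points on the right. Repeated intervals are allowed.

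We define families $F(k,j)$ for $k,j\ge0$. Some of the points are called *anchors*, and $q(k,j)$ is their number. Every interval will have an anchor as its right endpoint, and exactly $j$ intervals will end at each anchor.

- $F(0,j)$ has two points, both anchors. Its intervals are $j$ copies of each singleton.
- For $k\ge1$, $F(k,0)$ has four points, all anchors, and no intervals.
- For $k,j\ge1$, let $b=q(k,j-1)$ and start with the *outer* family $F(k-1,b)$. Immediately after each of its anchors insert an *inner* copy of $F(k,j-1)$. Extend the $b$ outer intervals that ended at this anchor so that they end at the $b$ anchors of the copy, one at each. Outer intervals keep their left endpoints and contain all points between their endpoints. The anchors of $F(k,j)$ are those of the inner copies.

**Lemma 5** *The family $F(k,j)$ has at most $2q(k,j)$ points, and*
$$\Phi(F(k,j))\ge kj\,q(k,j).$$
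*Moreover $q(k,1)\le A_{2k}(3)$ for $k\ge1$.*

*Proof* The first two claims are clear if $k=0$ or $j=0$. We use induction on $k$ and then on $j$. Let $b=q(k,j-1)$ and $b'=q(k-1,b)$, so that $q(k,j)=bb'$. Since $b'\ge2$, we have $q(k,j)\ge2^{j+2}$ for $k\ge1$.

Let $\nu(k,j)$ be the ratio of points to anchors. Then $\nu(k,j)=\nu(k,j-1)+\nu(k-1,b)/b$, and so
$$\nu(k,j)\le1+\sum_{i\ge0}\frac2{2^{i+2}}=2.$$

Next apply Proposition 2. Let $L_0$ and $R_0$ be the outer intervals and points, let $L_1$ and $R_1$ be the inner ones, and let $M=L_0$. No inner interval contains an outer point. The $bb'$ outer intervals end at distinct inner points. Each outer interval contains the same outer points as before it was extended, so $G_0=F(k-1,b)$. The graph $G_1$ consists of $b'$ disjoint copies of $F(k,j-1)$. Therefore
$$\Phi(F(k,j))\ge(k-1)bb'+k(j-1)bb'+bb'=kj\,bb'.$$

For the last claim put $f_k(x)=x\,q(k,x)$. For $k\geq 1$, the number $q(k,j)$ is obtained by applying $f_{k-1}$ to $4$ a total of $j$ times. We show by induction that $f_k(x)\le A_{2k+1}(x)$ for $x\ge4$. For $k=0$ this reads $2x\le2^x$. For $k\ge1$, the induction hypothesis and $A_{2k}(2)=4$ give
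$$q(k,j)\le A_{2k}(j+2)\qquad j\ge0.\tag{15}$$
Let $x\ge4$ and $B=A_{2k}(x+2)$. Since $x+3\le2^{x-1}\le A_{2k+1}(x-1)$, we obtain
$$f_k(x)\le B^2\le2^B\le A_{2k-1}(B)=A_{2k}(x+3)\le A_{2k+1}(x).$$
This completes the induction, and (15) with $j=1$ is the claim. □

**Proposition 3** *For every large $n$ there is a family $F_n$ of intervals of $[1,n-1]$ with distinct right endpoints such that $\Phi(F_n)=\Omega(n\,\mathfrak a(n))$.*

*Proof* Let $k=\lfloor\mathfrak a(n)/2\rfloor-1\ge1$ and $q=q(k,1)$. Since $2k+1<\mathfrak a(n)$,
$$2q\le2A_{2k}(3)\le A_{2k+1}(3)\le n-1.$$
Place $\lfloor(n-1)/(2q)\rfloor\ge(n-1)/(4q)$ copies of $F(k,1)$ side by side, and fill up with isolated points. The right endpoints are distinct because $j=1$. By Lemma 5 and superadditivity, $\Phi(F_n)\ge k(n-1)/4$. □

*Proof of Theorem 1(iv)* Reflect $F_n$ to obtain a family in $[2,n]$ with distinct left endpoints. Let $P=1$ and $y_0=0$. For each member $[l,r]$ set $\beta_{l-1}=r-l+1$, so that $U_{l-1}=[l,r]$. Let $T$ be the set of these periods $l-1$. All other bounds are absent.

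Consider the face on which $z_i=0$ for all $i\in[1,n]\setminus T$. For a schedule on this face, the vector $((z_i)_{i\in T},(w_t)_{t\in[2,n]})$ is the sum of one generator of $C(F_n)$ for each on-interval. Every generator arises from a schedule with a single on-interval. Now apply Lemma 4 and Proposition 3. □

*Proof of Theorem 1(v)* Let $P=2$ and $y_0=1$, with all bounds absent. For each $[l,r]\in F_n$ set $\theta_{r+1}^1=r+1-l$. Let $T$ be the set of these periods $r+1$, and choose the other thresholds arbitrarily. A start-up in $r+1$ has type 1 exactly when the preceding switch-off lies in $[l,r]$.

Consider the face on which $y_n=1$, all $z_t^2$ are zero, and $z_t^1=0$ for $t\notin T$. For a schedule on this face, $((z_t^1)_{t\in T},(w_i)_{i\in[1,n-1]})$ is the sum of one generator of $C(F_n)$ for each off-interval. Every generator arises from a schedule with a single off-interval. Again Lemma 4 and Proposition 3 apply. □

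A superlinear bound persists if tightness is required only for the state variables.

**Corollary 1** *For every large even $n$ there is an instance with a constant minimum up-time, time-varying maximum up-times and no down-time bounds, such that every extended formulation of $\operatorname{proj}_y\operatorname{conv}(Z)$ has size $\Omega(n\,\mathfrak a(n))$.*

*Proof* Let $n=2m$, $y_0=0$ and $\alpha_i=m$ for all $i$. Reflect $F_{m+1}$ to obtain a family in $[1,m]$ with distinct left endpoints. For each member $[l,r]$ set $\beta_l=m+r-l$, so that $U_l=[m+l,m+r]$. The remaining upper bounds are absent.

On the face $y_n=0$, all start-ups of the horizon lie in $[1,m]$ and all its switch-offs lie in $[m+1,n]$. Hence $z_i=y_i-y_{i-1}$ for $i\in[1,m]$, and $w_t=y_{t-1}-y_t$ for $t\in[m+1,n]$. These are affine functions of $y$. Pass to the subface on which $z_i=0$ unless $i$ is a left endpoint, and argue as for (iv). □

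### 4.3 The logarithmic bound

For $u\in[0,2^h-1]$, let $\operatorname{rev}(u)$ be the number obtained by reversing the $h$ binary digits of $u$. Let $H_h$ be the bipartite graph with a copy of $[0,2^h-1]$ on each side, in which the left vertex $u$ is adjacent to the right vertex $v$ if
$$v\le u\quad\text{and}\quad\operatorname{rev}(v)\le\operatorname{rev}(u).$$

**Proposition 4** $\Phi(H_h)\ge h\,2^{h-1}$.

*Proof* The case $h=0$ is trivial. For $h\ge1$, let $L_1$ and $R_1$ consist of the vertices with leading digit $0$, and let $L_0$ and $R_0$ consist of those with leading digit $1$. There is no edge between $L_1$ and $R_0$. Both induced subgraphs are copies of $H_{h-1}$.

Order $R_1$ by the value of $\operatorname{rev}$. The vertex $2^{h-1}+u'\in L_0$ is adjacent to $v\in R_1$ exactly when $\operatorname{rev}(v)\le\operatorname{rev}(u')$. So its last neighbour in $R_1$ is $u'$. Proposition 2 with $M=L_0$ gives
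$$\Phi(H_h)\ge2\Phi(H_{h-1})+2^{h-1},$$
and the claim follows by induction. □

*Proof of Theorem 1(vi)* Let $m=2^h$ be the largest power of two with $2m\le n$. Let $P=2$ and $y_0=1$. Associate the right vertex $v$ with a switch-off in period $i(v)=m-v$. Associate the left vertex $u$ with a start-up in period $t(u)=m+1+\operatorname{rev}(u)$. Set
$$\gamma_{i(v)}=v+1+\operatorname{rev}(v),\qquad\theta_{t(u)}^1=u+1+\operatorname{rev}(u).$$
All other bounds are absent, and the other thresholds are arbitrary.

The off-interval from $i(v)$ to $t(u)$ has length $v+1+\operatorname{rev}(u)$. It is feasible exactly when $\operatorname{rev}(v)\le\operatorname{rev}(u)$. It ends with a start-up of type 1 exactly when $v\le u$.

Consider the face on which $y_n=1$, all $z_t^2$ are zero, $w_i=0$ for $i\in[m+1,n]$, and $z_t^1=0$ for $t\notin[m+1,2m]$. For a schedule on this face, $((z_{t(u)}^1)_u,(w_{i(v)})_v)$ is the sum of one generator of $C(H_h)$ for each off-interval. Every generator arises from a schedule with a single off-interval. By Lemma 4 and Proposition 4, every extended formulation has size at least $hm/4-1=\Omega(n\log n)$. □

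This completes the proof of Theorem 1.

## 5 Extensions

The hard horizon of [13] forbids certain late switches. This defines a face of $\operatorname{conv}(Z)$, so the formulations of Sect. 3 remain tight once the corresponding $z_t$ and $w_t$ are set to zero. Switch-off types that depend on the preceding up-time can be included by giving $G^{\rm on}$ one right vertex for each period and type. Proposition 1 holds with the same proof, and $G^{\rm on}$ is then treated in the same way as $G^{\rm off}$.

The inverse Ackermann factor is negligible in applications, since $\mathfrak a(n)\le3$ for $n\le65536$. Nevertheless, Theorem 1(iv) shows that some restriction on the bounds, such as the monotonicity assumed in [13], is necessary to guarantee a tight formulation of linear size. Our lower bounds concern worst-case data and a fixed number of types. We have not determined the exact dependence on $P$ in parts (ii) and (iii) when $P$ grows with $n$.
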